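# When Is Filtering Optimal? The Limits of Prediction-Powered Inference from a Single Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtered prediction-powered inference (FPPI; Xu and Sun, 2026) fits a regression to the labeled data, records on which side of the mean the fit falls, and reuses the same labels for inference. We determine how far this can be improved for a population mean. We allow every estimator that uses the data and this one fit, and that knows the learner only through its accuracy $a_n$ and its leave-one-out stability $\gamma_n\le a_n$. Suppose that, given the prediction, the true regression value has a density of order $|t|^{\tau-1}$ at distance $t$ from the mean, with $\tau\ge1$. Under mild rate and tail conditions, the local minimax variance has three phases. If $\sqrt n\gamma_n\to0$, it is the semiparametric bound. If $\sqrt n\gamma_n\to\infty$ and $\sqrt n\gamma_na_n^{\tau-1}\to0$, it is the variance obtained from the prediction and the side of the mean alone, so filtering is exactly optimal. If $\sqrt n\gamma_na_n^{\tau-1}\to\infty$, it is best to ignore the fit. For estimators that see only the side of the fit, FPPI included, the last phase begins when $\sqrt n a_n^\tau\to\infty$, however stable the learner is. A softened filter removes this restriction and reaches the optimal boundary.

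## 1 Introduction

Prediction-powered inference (PPI; Angelopoulos et al., 2023a,b) uses a fixed predictor $f$ and unlabeled covariates to reduce the variance of an estimate. Xu and Sun (2026) observed that more can be gained by using $f$ only on a well-chosen region. To estimate $\theta=\mathbb E(Y)$, they fit an estimate $\widehat m$ of $m(x)=\mathbb E(Y\mid X=x)$ and keep the points where $f$ and $\widehat m-\bar y$ have the same sign. Under a margin condition and leave-one-out stability, they show that the labels can be reused without splitting, provided the region is recovered with error $o_p(n^{-1/2})$.

This seems wasteful. Using $\widehat m$ itself as the predictor aims at the semiparametric bound, whereas the filter keeps one bit of $\widehat m(x)$ and discards the rest. We therefore ask:

<p align="center"><i>When the labels are reused, how much of the fitted model can any estimator exploit?</i></p>

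Over a whole range of stability rates, the answer is that one bit.

### 1.1 A Motivating Example

**Example 1 (Each method has its own phase).** Let $Y$ be a binary human preference with success probability $M=m(X)$, where $M-\frac12$ has density $4|t|$ on $[-\frac12,\frac12]$. A judge $f(X)$ reports $1$ when $M>\frac12$ and tosses a fair coin with values in $\{0,1\}$ otherwise. Let $N\gg n$, and let the learner have accuracy $a_n=n^{-1/5}$. The minimax value of $n\times$ mean squared error, in the sense of (4) below, is as follows.

| Stability $\gamma_n$ | Minimax value | Equal to the variance of |
|---|---|---|
| $n^{-3/5}$ | $1/8$ | oracle regression adjustment |
| $n^{-2/5}$ | $5/36$ | oracle FPPI |
| $n^{-1/4}$ | $23/108$ | PPI++ |

In every row, the minimax value for estimators that see only the sign of $\widehat m-\bar y$ is $23/108$.

The mechanism is as follows. A $\gamma_n$-stable learner may move the score of each training point by $\gamma_n$. The mass that it can carry across a given score level is about $\gamma_n$ times the density at that level. Once this mass exceeds $n^{-1/2}$, the movement can imitate sampling noise, and comparing labeled with unlabeled scores at that level no longer helps. The margin condition creates a bottleneck at the mean, where the density of the scores is only about $a_n^{\tau-1}$. The split at the mean is thus the last one to remain informative.

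### 1.2 Contributions and Related Work

Our results concern mean estimation under the conditions of Section 3. We do not treat generalized linear models.

- **A lower bound for all single-fit estimators.** Theorem 1 shows that reusing labels has two separate costs, governed by $\sqrt n\gamma_n$ and $\sqrt n\gamma_na_n^{\tau-1}$.
- **Exact optimality of filtering.** Theorem 2 matches the bound, constants included, in all three phases (Corollary 1).
- **The limit of the estimated region.** Theorem 3 shows that the $o_p(n^{-1/2})$ requirement of Xu and Sun is sharp for every estimator that uses the fit only through the region. Example 2 shows that FPPI itself can fail beyond it.
- **A weaker condition for FPPI.** A softened filter has the FPPI limit law when $\sqrt n\gamma_na_n^{\tau-1}\to0$ (Corollary 2). This gains a factor $\gamma_n/a_n$ over the condition $\sqrt na_n^\tau\to0$.

**Related work.** The two outer variances are known. One is the semi-supervised efficiency bound (Zhang et al., 2019), and the other is the variance of stratified or recalibrated PPI (Fisch et al., 2024; Ji et al., 2025). Cross-fitting reaches the first by training several times (Zrnic and Candès, 2024; Lee and Kim, 2026). For a single fit, Lee and Kim (2026) treat kernel ridge regression, and Chernozhukov et al. (2026) give equicontinuity conditions.

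The closest work is Chen et al. (2022). They prove that $o(n^{-1/2})$ stability suffices for debiased estimation without splitting, which is essentially our Theorem 2(i). They also give an example in which equicontinuity fails at the rate $n^{-1/2}$. That example concerns the plug-in estimator and does not limit other procedures. To our knowledge, the middle phase, its optimality among all estimators and its boundary are new.

We borrow several ideas. Lemma A1 localizes the double-centering argument of Chen et al. (2022). Replacing a threshold by a ramp to preserve stability goes back to Bousquet and Elisseeff (2002), and the use of the margin follows Audibert and Tsybakov (2007). The minimax formulation is structure-agnostic in the spirit of Balakrishnan et al. (2023), and we hide $m$ in many cells as in Robins and Ritov (1997). Memorizing learners appear as counterexamples in Soloff et al. (2023). Jacobs (2026) shows that some forms of leakage cannot be detected from outputs.

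**Notations.** We write $\mathbb P_n$ and $\mathbb P_N$ for averages over the labeled and unlabeled samples, and $\bar y=\mathbb P_nY$. The projection of $t$ onto $[-L,L]$ is $[t]_L$, and $f^\pm=\max(\pm f,0)$. The symbols $c$, $C$ and $\lesssim$ involve positive constants that do not depend on $n$.

## 2 Preliminaries

We observe $\mathcal D_L=\{(x_i,y_i)\}_{i=1}^n$, drawn i.i.d. from $P$, and an independent i.i.d. sample $\mathcal D_U$ of $N$ covariates from $P_X$. Throughout, $n/N\to r\in[0,\infty)$, $\rho=1/(1+r)$ and $\rho_n=N/(n+N)$. A learner $\mathcal A$ maps a labeled sample to a function. Put $\widehat m=\mathcal A(\mathcal D_L)$, and let $\widehat m^{(-i)}$ be the fit without observation $i$.

Let $\widehat{\mathcal S}_0=\{x:(\widehat m(x)-\bar y)f(x)>0\}$ and $\widehat\varphi=f\mathbf 1_{\widehat{\mathcal S}_0}$. The FPPI estimator is

$$
\widehat\theta_{\rm FPPI}=\bar y+\widehat\lambda\,(\mathbb P_N-\mathbb P_n)\widehat\varphi,
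\qquad
\widehat\lambda=\rho_n\frac{\mathbb P_n\{(Y-\bar y)\widehat\varphi\}}{\mathbb P_N(\widehat\varphi-\bar\varphi)^2},
\tag{1}
$$

where $\bar\varphi$ is the pooled mean of $\widehat\varphi$.

A *single-fit estimator* is any statistic, possibly randomized, computed from $\mathcal D_L$, $\mathcal D_U$ and the entire functions $f$ and $\widehat m$. It may not inspect or rerun $\mathcal A$. This is the position of an analyst who receives a pretrained model that has been fine-tuned on the labeled data.

## 3 Filtering from a Single Fit

We address two questions.

- **Q1:** What is the smallest variance that a single-fit estimator can guarantee?
- **Q2:** What is lost by looking only at the estimated region?

Fix $B>0$, $\tau\ge1$ and rates satisfying

$$
\frac{\log n}{n}\le\gamma_n\le a_n,\qquad \frac{\log n}{\sqrt n}\le a_n\to0 .
\tag{2}
$$

An *instance* consists of a compact covariate space, a law $P$, a predictor $f$ and a learner $\mathcal A$.

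**Assumption 1.** We have $|f|,|m|\le B$, and $Y-m(X)$ is conditionally sub-Gaussian given $X$ with proxy variance $\sigma^2$.

**Assumption 2 (Margin).** For all $t>0$, $P(|m(X)-\theta|\le t)\le C_0t^\tau$.

**Assumption 3 (Accuracy and stability).** For an independent covariate $X$ and every $i$,

$$
\mathbb P\big(|\widehat m(X)-m(X)|>a_n\big)\le n^{-3},\qquad
\mathbb P\big(\|\widehat m-\widehat m^{(-i)}\|_\infty>\gamma_n\big)\le n^{-3}.
$$

These are versions of the conditions of Xu and Sun; Section A.1 gives the translation. To obtain exact constants, we localize around a law $Q$ of a triple $(F,M,Y)$.

**Definition 1.** A sequence of instances, one for each $n$, is *admissible for $Q$* if it satisfies Assumptions 1–3 for all large $n$, with $\sigma$ and $C_0$ free of $n$, and the law of $(f(X),m(X),Y)$ converges weakly to $Q$.

Under $Q$, write $\vartheta=\mathbb E(Y)$, $U=M-\vartheta$ and $J=\mathbf 1(U>0)$. For a random element $W$, set $V(W)=\operatorname{Var}(Y)-\rho\operatorname{Var}\{\mathbb E(Y\mid W)\}$. The three variances are

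$$
V_{\rm reg}=V(F,M)\ \le\ V_{\rm fil}=V(F,J)\ \le\ V_{\rm pre}=V(F).
\tag{3}
$$

With $\theta_n$ the mean of the $n$th instance, the local minimax variance is

$$
R=\inf_{\widehat\theta\ \text{single-fit}}\ \sup_{\text{admissible sequences}}\ \limsup_{n\to\infty}\ n\,\mathbb E(\widehat\theta-\theta_n)^2 .
\tag{4}
$$

### 3.1 The Lower Bound

The lower bound needs the margin exponent to be exact, and it needs the mean to be the only bottleneck.

**Definition 2.** The law $Q$ is *regular* if $|F|\le B$ and there are $b_\pm>0$ with $[\vartheta-b_-,\vartheta+b_+]\subset(-B,B)$ such that the following hold uniformly in $z$.

1. Given $F=z$, the variable $U$ has a density $p_z$ supported on one of the intervals $[-b_-,0]$, $[0,b_+]$ or $[-b_-,b_+]$. On this interval, denoted $I_z$, we have $c|t|^{\tau-1}\le p_z(t)\le C|t|^{\tau-1}$.
2. Given $F=z$ and $U=t$, the response has mean $\vartheta+t$ and is sub-Gaussian, uniformly in $t\in I_z$.

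Example 1 is regular, as is the polynomial density in Example 3 of Xu and Sun for an independent bounded $F$ and sub-Gaussian noise. Put $\Delta_1=V_{\rm fil}-V_{\rm reg}$ and $\Delta_2=V_{\rm pre}-V_{\rm fil}$. For regular $Q$ we have $\Delta_1>0$, and $\Delta_2>0$ unless $J$ is a function of $F$. We assume that the following limits exist in $[0,\infty]$:

$$
\Lambda_1=\lim\sqrt n\,\gamma_n,\qquad
\Lambda_2=\lim\sqrt n\,\gamma_na_n^{\tau-1},\qquad
\Lambda_3=\lim\sqrt n\,a_n^{\tau}.
$$

**Theorem 1.** *If $Q$ is regular, there is a constant $C$ depending only on $Q$, $B$ and $\tau$ such that*

$$
R\ \ge\ V_{\rm reg}+\frac{\Delta_1^2}{\Delta_1+C\Lambda_1^{-2}}+\frac{\Delta_2^2}{\Delta_2+C\Lambda_2^{-2}} .
$$

*A term with $\Delta_k=0$ or $\Lambda_k=0$ is read as zero.*

The first cost comes from moving training scores within each side of the mean, and the second from moving them across it. The hard instances have discrete covariates. Their learner is a pretrained score that shifts by at most $\gamma_n$ on the cells it has seen.

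**Remark 1.** The bound is not caused by rare events. If a single-fit estimator satisfies $\sqrt n(\widehat\theta-\theta_n)\xrightarrow{d}\mathcal N(0,V)$ along every admissible sequence, then $V\ge R$ (Section A.1). The bound is a worst case over instances, and it does not say that any particular known learner fails.

### 3.2 Attaining the Bound

Let $\mathcal I$ be a finite partition of $[-B,B]$ into intervals whose cut points are not atoms of $F$. Write $\mathcal I(F)$ for the interval containing $F$.

> **Algorithm 1: Stratified soft filter**
>
> 1. Compute $\widehat J(x)=\frac12+\frac12\big[(\widehat m(x)-\bar y)/a_n\big]_1$.
> 2. For $I\in\mathcal I$, put $\widehat\chi_{I,1}=\mathbf 1(f\in I)\widehat J$ and $\widehat\chi_{I,0}=\mathbf 1(f\in I)(1-\widehat J)$.
> 3. For each stratum $e=(I,j)$, put $\widehat\beta_e=[\mathbb P_n(Y\widehat\chi_e)/\mathbb P_n\widehat\chi_e]_B$, with $0/0=0$.
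> 4. Return $\bar y+\rho_n\sum_e\widehat\beta_e(\mathbb P_N-\mathbb P_n)\widehat\chi_e$.

An estimator *has limit variance $V$* if $\sqrt n(\widehat\theta-\theta_n)\xrightarrow{d}\mathcal N(0,V)$ and $n\mathbb E(\widehat\theta-\theta_n)^2\to V$.

**Theorem 2.** *The following hold along every admissible sequence, whether or not $Q$ is regular.*

*(i) If $\Lambda_1=0$, then $\bar y+\rho_n(\mathbb P_N-\mathbb P_n)[\widehat m]_B$ has limit variance $V_{\rm reg}$.*

*(ii) If $\Lambda_2=0$, then Algorithm 1 has limit variance $V(\mathcal I(F),J)$. If $\Lambda_3=0$, the same holds with $\widehat J=\mathbf 1(\widehat m>\bar y)$.*

*(iii) Algorithm 1 with $\widehat J\equiv1$ has limit variance $V(\mathcal I(F))$.*

The last two variances decrease to $V_{\rm fil}$ and $V_{\rm pre}$ as the partition is refined. They equal these values for a suitable partition when $F$ takes finitely many values. We can now answer Q1.

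**Corollary 1 (Three phases).** *If $Q$ is regular, then*

$$
R=\begin{cases}
V_{\rm reg}, & \Lambda_1=0,\\
V_{\rm fil}, & \Lambda_1=\infty\ \text{and}\ \Lambda_2=0,\\
V_{\rm pre}, & \Lambda_2=\infty .
\end{cases}
$$

*Moreover, $R=V_{\rm reg}$ only if $\Lambda_1=0$. When $\tau>1$ and $\Delta_2>0$, $R\le V_{\rm fil}$ only if $\Lambda_2=0$.*

Thus neither threshold has a logarithmic gap. The middle phase can occur only when $\tau>1$. We do not determine the exact value of $R$ when $\Lambda_1$ or $\Lambda_2$ is finite and positive.

The same softening extends the range of FPPI. Let $W_0=F\mathbf 1(FU>0)$. The variance obtained by Xu and Sun is

$$
V_{\rm FPPI}=\operatorname{Var}(Y)-\rho\,\frac{\operatorname{Cov}^2(Y,W_0)}{\operatorname{Var}(W_0)}.
$$

**Corollary 2.** *In (1), take $\widehat\varphi=f^+\widehat J-f^-(1-\widehat J)$, with $\widehat J$ from Algorithm 1. If $\Lambda_2=0$ and $\operatorname{Var}(W_0)>0$, the resulting estimator satisfies $\sqrt n(\widehat\theta-\theta_n)\xrightarrow{d}\mathcal N(0,V_{\rm FPPI})$ along every admissible sequence.*

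Since $W_0$ is a function of $(F,J)$, we have $V_{\rm FPPI}\ge V_{\rm fil}$. Equality holds in Example 1, so there no single-fit estimator improves on the FPPI variance in the middle phase. For a centered predictor with $0<Q(FU>0)<1$, the inequality is strict (Section A.1). In that case the filter extracts the right information, but the strata need separate weights.

### 3.3 Estimators That See Only the Region

Let $R_{\rm sign}$ be the value of (4) when the estimator receives $\operatorname{sign}(\widehat m-\bar y)$ in place of $\widehat m$. This function and $f$ determine $\widehat{\mathcal S}_0$, so FPPI is such an estimator.

**Theorem 3.** *Let $Q$ be regular. For every $\gamma_n$ allowed by (2),*

$$
R_{\rm sign}\ \ge\ V_{\rm fil}+\frac{\Delta_2^2}{\Delta_2+C\Lambda_3^{-2}} .
$$

*Moreover, $R_{\rm sign}=V_{\rm fil}$ if $\Lambda_3=0$, and $R_{\rm sign}=V_{\rm pre}$ if $\Lambda_3=\infty$.*

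The region error is of order at most $a_n^\tau$, so $\Lambda_3=0$ is the requirement of Xu and Sun. Theorem 3 answers Q2: stability, even at the rate $\log n/n$, cannot relax that requirement. For FPPI itself, the failure already occurs at a fixed distribution.

**Example 2 (FPPI fails for a stable learner).** Fix $(P,f)$ satisfying Assumption 1, with $P_X$ atomless. Suppose the law $Q$ of $(f(X),m(X),Y)$ is regular and $Q(FU>0)>0$. If $\Lambda_3=\infty$, there are learners satisfying Assumption 3 for which $\sqrt n(\widehat\theta_{\rm FPPI}-\theta)\to-\infty$ in probability. Intervals of length $O_p(n^{-1/2})$ around $\widehat\theta_{\rm FPPI}$ then have coverage tending to zero.

---

# Supplementary Materials

Under Assumption 1, $Y-\theta$ is sub-Gaussian with proxy variance $\sigma^2+B^2$. Also, $\bar y-\bar y^{(-i)}=(y_i-\bar y^{(-i)})/n$. Hence (2) implies that, for every fixed $c>0$ and all large $n$,

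$$
\mathbb P(|\bar y-\theta|>ca_n)\le n^{-3},\qquad
\mathbb P(|\bar y-\bar y^{(-i)}|>c\gamma_n)\le n^{-3}.
\tag{A1}
$$

Along an admissible sequence, uniform integrability gives $\theta_n\to\vartheta$ and $\mathbb E_Q(Y\mid F,M)=M$. Assumption 2 gives $Q(U=0)=0$. Therefore $J_n=\mathbf 1(m>\theta_n)$, evaluated at $X$, converges in law to $J$ jointly with $(f(X),m(X),Y)$.

## A.1 Additional Discussions

**The assumptions of Xu and Sun.** They bound the two errors in Assumption 3 by tails of the form $Ce^{-c\alpha_nt^2}$ and $Ce^{-c\psi_nt^2}$. Let $\alpha_n=n^{2u}$ and $\psi_n=n^{2v}$, with $0<u<1/2$ and $u\le v<1$. Their bounds imply Assumption 3 with $a_n=n^{-u}\log n$ and $\gamma_n=n^{-v}\log n$.

Conversely, every learner constructed below satisfies their bounds with $\alpha_n=a_n^{-2}$ and $\psi_n=\gamma_n^{-2}$. Indeed, its two errors are at most $a_n$ and $\gamma_n$, up to sub-Gaussian terms of scale $n^{-1/2}$ and $n^{-1}$. The three phases therefore also hold under their tail bounds, in the ranges

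$$
v>\tfrac12,\qquad v<\tfrac12<v+(\tau-1)u,\qquad v+(\tau-1)u<\tfrac12 .
$$

Their own sufficient condition is $\tau u>1/2$.

**Proof of Remark 1.** Let $\theta'=\bar y+[\widehat\theta-\bar y]_{L/\sqrt n}$. If $\sqrt n|\bar y-\theta_n|\le L$, then $n(\theta'-\theta_n)^2\le\min\{n(\widehat\theta-\theta_n)^2,4L^2\}$. Otherwise $|\theta'-\theta_n|\le2|\bar y-\theta_n|$. Hence $R\le V+4\mathbb E\{Z^2\mathbf 1(|Z|>L)\}$ with $Z\sim\mathcal N(0,\operatorname{Var}_QY)$. Let $L\to\infty$. ∎

**Centered predictors.** Suppose that $\mathbb EF=0$, $0<Q(FU>0)<1$ and $V_{\rm FPPI}=V_{\rm fil}$. Then $\mathbb E(U\mid F,J)=\lambda_0+\lambda W_0$, where $\lambda>0$ because $\mathbb E(UW_0)>0$. Taking expectations gives $\lambda_0=\lambda\,\mathbb E\{F\mathbf 1(FU\le0)\}$. On $\{FU\le0\}$ the conditional mean equals $\lambda_0$ and has the strict sign of $U$. So $\lambda_0\ne0$, and $\lambda_0F\le0$ on that event. This gives $\lambda_0^2\le0$, a contradiction.

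## A.2 Proof of Examples

**Proof of Example 1.** The law is regular with $\tau=2$ and $B=2$, and $\rho=1$. We have $\operatorname{Var}(Y)=1/4$ and $\mathbb EU^2=1/8$, so $V_{\rm reg}=1/8$.

Next, $\mathbb E(U\mid F,J)=(2J-1)/3$ and $W_0=J$. Thus $V_{\rm fil}=V_{\rm FPPI}=1/4-1/9=5/36$.

Finally, $\mathbb E(U\mid F)$ equals $-1/3$ with probability $1/4$ and $1/9$ with probability $3/4$. Thus $V_{\rm pre}=1/4-1/27=23/108$, which is the PPI++ variance because $F$ is binary. Apply Corollary 1 and Theorem 3, noting that $\sqrt na_n^2\to\infty$. ∎

**Proof of Example 2.** Let $\mathcal B=\{|m-\theta|\le a_n/4\}$. Outside $\mathcal B$, the learner returns $m(x)$. Inside $\mathcal B$, it returns its training mean plus $\gamma_n/4$ if $x$ is a training covariate, and its training mean minus $\gamma_n/4$ otherwise. Assumption 3 follows from (A1).

With probability tending to one, $|\bar y-\theta|<a_n/4$ and no unlabeled covariate is a training covariate. On this event, $\widehat\varphi$ equals the oracle $f\mathbf 1\{(m-\theta)f>0\}$ outside $\mathcal B$. Inside $\mathcal B$, it equals $f^+$ at labeled points and $-f^-$ at unlabeled points. Hence

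$$
(\mathbb P_N-\mathbb P_n)\widehat\varphi=-\mathbb E\{|f(X)|\mathbf 1_{\mathcal B}(X)\}+O_p(n^{-1/2}).
$$

By regularity, the expectation is at least $ca_n^\tau\,\mathbb E|F|$. Since $P_X(\mathcal B)\to0$, we also have $\widehat\lambda\xrightarrow{p}\rho\,\mathbb E(UW_0)/\operatorname{Var}(W_0)>0$. The claim follows from $\sqrt na_n^\tau\to\infty$. ∎

## A.3 Proof of Theorems

**Proof of Theorem 1.** Put $\delta=a_n/16$ and $\eta=\gamma_n/16\le\delta$, and note that $n^{-1/2}=o(\delta)$. We first bound the risk in a parametric experiment. We then show that a memorizing learner can simulate that experiment. All statements are for large $n$.

**Step 1: A base law.** Draw $(F,U)$ from $Q$. Set $S=U$ if $|U|>\delta$. Otherwise, draw $S$ uniformly between $0$ and $\delta\operatorname{sign}(U)$. Write $\langle s\rangle=\max(|s|,\delta)$. Given $F=z$, the density $q_z$ of $S$ is supported on $I_z$ and satisfies

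$$
c\langle s\rangle^{\tau-1}\le q_z(s)\le C\langle s\rangle^{\tau-1},\qquad s\in I_z.
\tag{A2}
$$

Let $\mu(s)=\operatorname{sign}(s)\langle s\rangle$. Given $(F,S)=(z,s)$, draw $Y$ from $Q(\,\cdot\mid F=z,U=\mu(s))$. Call the resulting law $\nu$; we use the same letter for its $(F,S)$ marginal. It is within $O(\delta^\tau)$ in total variation of the law of $(F,U,Y)$. Moreover, $\mathbf 1(S>0)=J$ and $|\mu(S)-U|\le\delta$.

Under $\nu$, write $\mu=\mu(S)$ and $\varepsilon=Y-\vartheta-\mu$. For a fixed $L$, define the bounded functions

$$
\begin{aligned}
A_0&=\mu-\mathbb E\mu, & A_1&=\mu-\mathbb E(\mu\mid F,J),\\
A_2&=\mathbb E(\mu\mid F,J)-\mathbb E(\mu\mid F), & \zeta&=[\varepsilon]_L-\mathbb E([\varepsilon]_L\mid F,S).
\end{aligned}
$$

For $k=1,2$, we have $\mathbb E(A_k\mid F)=0$ and $\mathbb E(YA_k)=\mathbb E(A_0A_k)=\mathbb EA_k^2$. Also, $\mathbb E(A_1A_2)=0$, and $\zeta$ is orthogonal to every function of $(F,S)$. As $n\to\infty$,

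$$
\mathbb EA_0^2\to\operatorname{Var}_Q(M),\qquad
\rho\,\mathbb EA_k^2\to\Delta_k,\qquad
\mathbb E(\varepsilon\zeta)\to d_L,\qquad
\mathbb E\zeta^2\to e_L.
$$

Both $d_L$ and $e_L$ tend to $\mathbb E_Q(Y-M)^2$ as $L\to\infty$.

**Step 2: A parametric experiment.** Fix a box $\prod_{k=0}^2[-H_k,H_k]$. For $h$ in the box, put

$$
\begin{aligned}
w_{\rm lab}&=1+n^{-1/2}\{(1-\rho)h_0A_0+\rho(h_1A_1+h_2A_2)\},\\
w_{\rm unl}&=1+n^{-1/2}(1-\rho)\{h_0A_0-h_1A_1-h_2A_2\}.
\end{aligned}
$$

Both are densities with respect to $\nu$, with values in $[1/2,2]$. The experiment consists of $n$ draws of $(F,S,Y)$ from

$$
\nu_h=w_{\rm lab}\,(1+n^{-1/2}h_0\zeta)\,\nu,
$$

together with $N$ draws of $(F,S)$ from $w_{\rm unl}\,\nu$. The target is $\theta(h)=\mathbb E_{\nu_h}Y=\vartheta+o(\delta)$. Uniformly on the box,

$$
\sqrt n\,\nabla\theta(h)\to\big(d_L+(1-\rho)\operatorname{Var}(M),\ \Delta_1,\ \Delta_2\big).
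$$

We have $(N/n)(1-\rho)^2\to\rho(1-\rho)$, including when $r=0$. The total Fisher information $I(h)$ therefore converges uniformly to

$$
\operatorname{diag}\big(e_L+(1-\rho)\operatorname{Var}(M),\ \Delta_1,\ \Delta_2\big).
$$

The $(0,k)$ entries vanish because the two samples contribute $\pm\rho(1-\rho)\mathbb EA_k^2$.

Give $h$ the prior density $\prod_kH_k^{-1}\cos^2\{\pi h_k/(2H_k)\}$. If $H_k=0$, fix $h_k=0$ and omit that coordinate. The van Trees inequality (Gill and Levit, 1995) states that, for every estimator $\widetilde\theta$ and nonzero vector $\ell$,

$$
\mathbb E\{\widetilde\theta-\theta(h)\}^2\ge
\frac{\{\ell^\top\mathbb E\nabla\theta(h)\}^2}{\ell^\top\{\mathbb EI(h)+\operatorname{diag}(\pi^2/H_k^2)\}\ell}.
$$

Its regularity conditions hold because the likelihood is a bounded, positive polynomial in $h$. Optimizing over $\ell$, the Bayes risk $r_n$ satisfies

$$
\liminf_n\, nr_n\ \ge\
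\frac{\{d_L+(1-\rho)\operatorname{Var}(M)\}^2}{e_L+(1-\rho)\operatorname{Var}(M)+\pi^2/H_0^2}
+\sum_{k=1}^2\frac{\Delta_k^2}{\Delta_k+\pi^2/H_k^2}.
\tag{A3}
$$

**Step 3: Transporting the scores.** For each $z$, define

$$
W_{\rm lab}(s)=\int_{-\infty}^sw_{\rm lab}\,q_z,\qquad W_{\rm unl}(s)=\int_{-\infty}^sw_{\rm unl}\,q_z.
$$

Their difference is $n^{-1/2}\int_{-\infty}^s(h_1A_1+h_2A_2)q_z$, so their total masses agree. Both are continuous and strictly increasing on $I_z$. Let $T_z=W_{\rm lab}^{-1}\circ W_{\rm unl}$. Then $(z,s)\mapsto(z,T_z(s))$ carries $w_{\rm unl}\nu$ to $w_{\rm lab}\nu$.

We claim that $T_z$ moves no point by more than $\eta$. The function $A_1q_z$ integrates to zero on each side of $0$. Hence (A2) gives

$$
\Big|\int_{-\infty}^sA_1q_z\Big|=\Big|\int_0^sA_1q_z\Big|\le C\langle s\rangle^{\tau-1},
\qquad
\Big|\int_{-\infty}^sA_2q_z\Big|\le C\le C\delta^{1-\tau}\langle s\rangle^{\tau-1}.
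$$

On the other hand, $\langle t\rangle\ge\langle s\rangle/2$ whenever $|t-s|\le\delta$. So any interval in $I_z$ of length $\eta$ with endpoint $s$ has $W_{\rm lab}$-mass at least $c\eta\langle s\rangle^{\tau-1}$. Consequently, there is $c_*>0$ such that

$$
H_1\le c_*\sqrt n\,\eta\qquad\text{and}\qquad H_2\le c_*\sqrt n\,\eta\,\delta^{\tau-1}
\tag{A4}
$$

imply $W_{\rm lab}(s-\eta)\le W_{\rm unl}(s)\le W_{\rm lab}(s+\eta)$ for all $s\in I_z$. Each inequality is trivial if $s\mp\eta$ leaves $I_z$. Thus $|T_z(s)-s|\le\eta$.

For $k=1,2$, choose a finite $H_k<16^{-\tau}c_*\Lambda_k$, or $H_k=0$ if $\Lambda_k=0$. Then (A4) holds for large $n$.

**Step 4: The instances.** Let the covariate space consist of $K$ cells. Give the cells i.i.d. marks $(F_k,S_k)\sim\nu$, and put $S_k'=T_{F_k}(S_k)$. For given $h$ and marks, define an instance as follows.

- Let $P(X=k)=w_{\rm unl}(F_k,S_k)/(KZ)$, where $Z=K^{-1}\sum_kw_{\rm unl}(F_k,S_k)$.
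- Let $f(k)=F_k$. Given $X=k$, let $Y$ have the law $\nu_h(\,\cdot\mid F=F_k,S=S_k')$.
- The learner returns $\vartheta+S_k'$ at cell $k$ if $k$ occurs in its training sample, and $\vartheta+S_k$ otherwise.

Then $m(k)=\vartheta+\mu(S_k')+O(n^{-1/2})$. The noise is a tilt, with density at most $2$, of a uniformly sub-Gaussian law. So Assumption 1 holds. Deleting one observation changes the fit by at most $\eta\le\gamma_n$, and $\|\widehat m-m\|_\infty\le3\delta\le a_n$. So Assumption 3 holds with probability one.

Call the instance *good* if the following three conditions hold.

1. Its mean satisfies $|\theta(P)-\theta(h)|\le n^{-2}$.
2. The empirical distribution function of the $|S_k|$ is uniformly within $\delta^\tau$ of its expectation.
3. The law of $(F_X,S_X',Y)$ is within $1/n$ of $\nu_h$ in the bounded Lipschitz metric.

For fixed $n$ and $h$, the strong law and the Glivenko–Cantelli theorem show that the instance is good with probability tending to one as $K\to\infty$.

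In a good instance, $m(k)-\theta(P)=\mu(S_k')+o(\delta)$ uniformly in $k$. Hence $|m(k)-\theta(P)|\ge\langle S_k'\rangle/2$. The probability in Assumption 2 is therefore zero for $t<\delta/2$. For $t\ge\delta/2$, it is at most

$$
P(|S_X|\le4t)\le4\{\nu(|S|\le4t)+\delta^\tau\}\le Ct^\tau .
$$

Finally, $m(X)=\vartheta+S_X'+O(\delta)$, so condition 3 gives weak convergence to $Q$. Every sequence of good instances is thus admissible.

**Step 5: The fit reveals nothing more.** Fix $n$ and $h$, and let $k_1,\dots,k_{n+N}$ be the sampled cells. With respect to $\nu^{\otimes K}$ times counting measure, the marks and sampled cells have joint density

$$
(KZ)^{-(n+N)}\prod_l w_{\rm unl}(F_{k_l},S_{k_l}).
$$

Compare this with an *ideal law*. Under it, the sampled cells are distinct and uniformly chosen, their marks are i.i.d. from $w_{\rm unl}\nu$, and all other marks are i.i.d. from $\nu$. The responses are generated as before. On distinct cells, the ratio of the actual density to the ideal one is

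$$
\frac{K(K-1)\cdots(K-n-N+1)}{(KZ)^{n+N}}.
$$

As $K\to\infty$, this tends to one in ideal probability. So the total variation distance between the two laws tends to zero.

Under the ideal law, the estimator observes the following.

- At labeled cells it sees $(f,\widehat m-\vartheta,Y)=(F,S',Y)$. By Step 3, these triples are i.i.d. from $\nu_h$.
- At unlabeled cells it sees $(f,\widehat m-\vartheta)=(F,S)$, i.i.d. from $w_{\rm unl}\nu$.
- The positions of the cells and the marks of unsampled cells are independent of these observations, and their law does not involve $h$.

It is therefore a randomized estimator in the experiment of Step 2, and its Bayes risk is at least $r_n$.

**Step 6: Conclusion.** We may assume $|\widehat\theta|\le B$. By dominated convergence, we can choose $K=K_n$ so that, averaged over the prior, the total variation distance and the probability of an instance that is not good are both at most $n^{-2}$. Then

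$$
\mathbb E\big[\{\widehat\theta-\theta(P)\}^2\,\mathbf 1(\text{good})\big]\ge r_n-O(n^{-2}).
$$

So for each large $n$, some good instance has risk at least $r_n-O(n^{-2})$. These instances form an admissible sequence, and $R$ is at least the right side of (A3).

Now let $H_0,L\to\infty$ and $H_k\uparrow16^{-\tau}c_*\Lambda_k$. The first term of (A3) tends to $\mathbb E(Y-M)^2+(1-\rho)\operatorname{Var}(M)=V_{\rm reg}$, which proves the theorem. ∎

**Proof of Theorem 2.**

**Step 1: Oracle estimators.** Let $\varphi_n$ be nonrandom and uniformly bounded, with $(\varphi_n(X),Y)\xrightarrow{d}(W,Y)$. Fourth moments are uniformly bounded. By Lyapunov's theorem, $\bar y+\rho_n(\mathbb P_N-\mathbb P_n)\varphi_n$ has limit variance

$$
\operatorname{Var}(Y)-2\rho\operatorname{Cov}(Y,W)+\rho\operatorname{Var}(W).
$$

When $W$ is a conditional expectation of $Y$, this equals $\operatorname{Var}(Y)-\rho\operatorname{Var}(W)$. It suffices to show that each estimator is within $o(n^{-1/2})$ in $L^2$ of the corresponding oracle.

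**Step 2: Part (i).** Take $\varphi_n=m$. Apply Lemma A1 to $G=[\widehat m]_B-m$, with $p=1$ and $\kappa=2\gamma_n$. Its bound is $O(a_n^2+n\gamma_n^2+n^{-2})$, which tends to zero.

**Step 3: Parts (ii) and (iii).** Let $\chi_e$ be $\widehat\chi_e$ with $J_n$ in place of $\widehat J$. Let $\beta_e$ be the mean of $Y$ in stratum $e$ under $Q$, with $\beta_e=0$ for a null stratum. Take $\varphi_n=\sum_e\beta_e\chi_e$. The estimator minus the oracle equals

$$
\rho_n\sum_e\widehat\beta_e(\mathbb P_N-\mathbb P_n)(\widehat\chi_e-\chi_e)
+\rho_n\sum_e(\widehat\beta_e-\beta_e)(\mathbb P_N-\mathbb P_n)\chi_e .
$$

The first sum is negligible by Lemma A2, since $|\widehat\beta_e|\le B$.

Consider the second sum. For a stratum of positive probability, Lemma A2, the Cauchy–Schwarz inequality and the law of large numbers give $\widehat\beta_e\xrightarrow{p}\beta_e$. Its term is negligible because $\widehat\beta_e$ is bounded and $\sqrt n(\mathbb P_N-\mathbb P_n)\chi_e$ has bounded fourth moment. For a null stratum, the second moment of $\sqrt n(\mathbb P_N-\mathbb P_n)\chi_e$ tends to zero.

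Part (iii) is the same argument with $\widehat J$ and $J_n$ both replaced by $1$. ∎

**Proof of Theorem 3.** Repeat the proof of Theorem 1 with $\eta=\delta$. Condition (A4) now permits every finite $H_1$ and every finite $H_2<16^{-\tau}c_*\Lambda_3$. The only property that may fail is $\gamma_n$-stability of the learner $\mathcal A$.

We repair this without changing the signs. For a training sample $\mathcal D$ with mean response $\bar y_{\mathcal D}$, define

$$
\mathcal A'(\mathcal D)(k)=
\begin{cases}
\vartheta+S_k, & |S_k|>3\delta,\\
\bar y_{\mathcal D}+\frac{\gamma_n}{4}\operatorname{sign}\{\mathcal A(\mathcal D)(k)-\vartheta\}, & |S_k|\le3\delta .
\end{cases}
$$

Deleting one observation changes this fit by at most $|\bar y-\bar y^{(-i)}|+\gamma_n/2$. By (A1), this is at most $\gamma_n$ with probability at least $1-n^{-3}$.

In a good instance, the event $|\bar y-\vartheta|\le\delta$ also has probability at least $1-n^{-3}$. On this event, the error of the fit is at most $3\delta$ in the first case, and at most $5\delta+\delta+4\delta\le a_n$ in the second. So good instances with the learner $\mathcal A'$ are admissible.

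On the same event,

$$
\operatorname{sign}\{\mathcal A'(\mathcal D_L)-\bar y\}=\operatorname{sign}\{\mathcal A(\mathcal D_L)-\vartheta\}
$$

at every cell. A bounded sign-only estimator run with $\mathcal A'$ therefore has, up to $O(n^{-3})$, the risk of a single-fit estimator run with $\mathcal A$. Steps 5 and 6 give the lower bound.

The two equalities follow from this bound and Theorem 2(ii)–(iii), by refining the partition as in the next proof. ∎

## A.4 Proof of Corollaries

**Proof of Corollary 1.** Take nested partitions with mesh tending to zero. Martingale convergence gives $V(\mathcal I(F),J)\to V_{\rm fil}$ and $V(\mathcal I(F))\to V_{\rm pre}$. Theorem 2 thus yields the three upper bounds.

Theorem 1 yields the matching lower bounds, because $\Lambda_2=\infty$ implies $\Lambda_1=\infty$. It also yields the last two claims, because $\Delta_1>0$, and because $\Lambda_2>0$ implies $\Lambda_1=\infty$ when $\tau>1$. ∎

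**Proof of Corollary 2.** We have $\widehat\varphi=|f|\widehat J-f^-$. Let $\varphi_n=|f|J_n-f^-$, so that $(\varphi_n(X),Y)\xrightarrow{d}(W_0,Y)$. Lemma A2 with $g_n=|f|$ gives $(\mathbb P_N-\mathbb P_n)(\widehat\varphi-\varphi_n)=o_p(n^{-1/2})$.

The second claim of that lemma and the Cauchy–Schwarz inequality give $\widehat\lambda\xrightarrow{p}\rho\operatorname{Cov}(Y,W_0)/\operatorname{Var}(W_0)$. Lyapunov's theorem and Slutsky's theorem finish the proof. ∎

## A.5 Proof of Lemmas

Write $\mathcal D=\mathcal D_L$, and fix an independent copy of each observation. Let $\mathcal D^i$ be the sample with observation $i$ replaced by its copy, and let $\mathcal D^{ij}$ have both $i$ and $j$ replaced. The samples $\mathcal D$ and $\mathcal D^i$ share a leave-one-out fit. Their fits therefore differ by at most $2\gamma_n$ in supremum norm, with probability at least $1-2n^{-3}$.

**Lemma A1.** *Let $G_{\mathcal D}$ be a uniformly bounded function that depends on $\mathcal D$ and vanishes outside a nonrandom set $\mathcal B$, where $P_X(\mathcal B)=p$. Suppose that $\mathbb P(\|G_{\mathcal D}-G_{\mathcal D^i}\|_\infty>\kappa)\lesssim n^{-3}$ uniformly in $i$. Then, for an independent covariate $X$,*

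$$
n\,\mathbb E\{(\mathbb P_N-\mathbb P_n)G_{\mathcal D}\}^2\lesssim\mathbb EG_{\mathcal D}(X)^2+\kappa^2p+n\kappa^2p^2+n^{-2}.
$$

**Proof.** Write $PG=\int G\,dP_X$. Conditioning on $\mathcal D$ gives $\mathbb E\{(\mathbb P_N-P)G_{\mathcal D}\}^2\le\mathbb EG_{\mathcal D}(X)^2/N$. For the labeled sample, put

$$
\xi_i=G_{\mathcal D^i}(x_i)-PG_{\mathcal D^i},\qquad
\xi_{ij}=G_{\mathcal D^{ij}}(x_i)-PG_{\mathcal D^{ij}},\qquad
b_i=\mathbf 1_{\mathcal B}(x_i)+p .
$$

Outside an event of probability $O(n^{-3})$, we have $|G_{\mathcal D}(x_i)-PG_{\mathcal D}-\xi_i|\le\kappa b_i$. Therefore

$$
\mathbb E\Big\{(\mathbb P_n-P)G_{\mathcal D}-\frac1n\sum_i\xi_i\Big\}^2\lesssim\kappa^2(p^2+p/n)+n^{-3}.
$$

Next, $\mathbb E\xi_i^2\le\mathbb EG_{\mathcal D}(X)^2$. Let $i\ne j$. Both $\xi_j$ and $\xi_{ji}$ have mean zero given everything except observation $j$, and $\xi_{ij}$ does not depend on that observation. Hence $\mathbb E(\xi_{ij}\xi_j)=\mathbb E(\xi_{ij}\xi_{ji})=0$. By symmetry, $\mathbb E(\xi_i\xi_{ji})=0$.

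The pair $(\mathcal D^i,\mathcal D^{ij})$ has the law of $(\mathcal D,\mathcal D^j)$. So $|\xi_i-\xi_{ij}|\le\kappa b_i$ outside an event of probability $O(n^{-3})$. Since $b_i$ and $b_j$ are independent,

$$
\mathbb E(\xi_i\xi_j)=\mathbb E\{(\xi_i-\xi_{ij})(\xi_j-\xi_{ji})\}\le4\kappa^2p^2+O(n^{-3}).
$$

Summing over $i$ and $j$, and using $n/N=O(1)$, proves the lemma. ∎

The factor $p^2$ is what makes the boundary sharp: two points can affect each other's weights only if both lie in $\mathcal B$.

**Lemma A2.** *Consider an admissible sequence and uniformly bounded nonrandom functions $g_n$. Suppose that $\widehat J$ is as in Algorithm 1 and $\Lambda_2=0$, or that $\widehat J=\mathbf 1(\widehat m>\bar y)$ and $\Lambda_3=0$. Then*

$$
n\,\mathbb E\big[(\mathbb P_N-\mathbb P_n)\{g_n(\widehat J-J_n)\}\big]^2\to0,
\qquad
\mathbb E(\mathbb P_N+\mathbb P_n)|\widehat J-J_n|\to0 .
$$

**Proof.** Let $\mathcal B=\{|m-\theta_n|\le5a_n\}$, so that $p=P_X(\mathcal B)\lesssim a_n^\tau$.

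Fix one sample covariate $x$. With probability $1-O(n^{-3})$, we have $|\bar y-\theta_n|\le a_n$ and $|\widehat m(x)-m(x)|\le3a_n$. For an unlabeled point, this follows from (A1) and Assumption 3. For $x=x_i$, compare $\widehat m$ with the fit on $\mathcal D^i$, which is independent of $x_i$, and use $\gamma_n\le a_n$.

If these bounds hold and $x\notin\mathcal B$, then $\widehat m(x)-\bar y$ has the sign of $m(x)-\theta_n$ and exceeds $a_n$ in absolute value. So $\widehat J(x)=J_n(x)$. By Jensen's inequality, the points outside $\mathcal B$ contribute $O(n^{-2})$ to the first quantity. The second quantity is $O(p+n^{-3})$.

It remains to treat $G_{\mathcal D}=g_n(\widehat J-J_n)\mathbf 1_{\mathcal B}$. For the soft filter, $\widehat J$ is a $1/(2a_n)$-Lipschitz function of $\widehat m-\bar y$. By Assumption 3 and (A1), Lemma A1 applies with $\kappa=C\gamma_n/a_n$. Its bound is

$$
O\big(a_n^\tau+n\gamma_n^2a_n^{2\tau-2}+n^{-2}\big)\to0 .
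$$

For the hard filter, $|G_{\mathcal D}|\lesssim\mathbf 1_{\mathcal B}$, and $n\,\mathbb E\{(\mathbb P_N+\mathbb P_n)\mathbf 1_{\mathcal B}\}^2\lesssim np^2+p\to0$. ∎
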